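# Nonlinear data and parameter dimension reduction for Bayesian models: from pointwise gradient spectra to global low rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based dimension reduction first averages derivative information over a Bayesian model and then truncates the spectrum of the average. It misses models whose mixed derivative $\nabla_X\nabla_Y\log\pi_{Y|X}$ has low rank at every point but whose singular directions rotate. We prove that the truncation can be done first, provided subspaces are replaced by nonlinear features. If the mixed derivative is close to rank $r$ at typical points, then $(er)^{1/\eta}$ pairs of parameter and data features suffice. The squared Hellinger error of the resulting posterior is at most a constant times the expected pointwise spectral tail plus a fraction $\eta$ of the total gradient energy. The bound involves no dimension, no higher derivatives and no assumption on the posterior, and the exponent $1/\eta$ has the optimal order. For Gaussian error models the same bound holds in Kullback–Leibler divergence, with linear data features. The main tool is a Gaussian Poincaré inequality that compares the spectrum of a covariance matrix with the pointwise spectra of the Jacobian.

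## 1 Introduction

Bayesian computation becomes difficult when the parameter $X\in\mathbb R^d$ and the data $Y\in\mathbb R^m$ are both high dimensional. Often, however, the two interact through only a few features. One would like to recognize this from derivatives of the likelihood, before solving any inference problem.

Building on likelihood-informed subspaces (Cui et al., 2014; Zahm et al., 2022), Baptista, Marzouk and Zahm (2022) gave such a criterion for linear features. Let
$$J(x,y)=\nabla_X\nabla_Y\log\pi_{Y|X}(y|x)\in\mathbb R^{m\times d},\qquad H_X=\mathbb E[J^TJ],\qquad H_Y=\mathbb E[JJ^T].$$
They bound the expected Kullback–Leibler (KL) error of projecting $X$ and $Y$ by the trailing eigenvalues of $H_X$ and $H_Y$. The bound assumes a subspace logarithmic Sobolev inequality for the joint law. Later work has sharpened bounds of this type (Li et al., 2024), estimated the matrices from samples (Baptista, Brennan and Marzouk, 2024), and adapted them to tempered posteriors (Bouillon and Dunbar, 2026). All of these methods average before they truncate. Yet $H_X$ and $H_Y$ can be multiples of the identity even when $J$ has rank one everywhere.

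Baptista, Marzouk and Zahm (2022) close by asking for error guarantees with nonlinear features of both variables, and for a comparison with nonlinear canonical correlation analysis (CCA). Such features can be learned (Andrew et al., 2013; Michaeli et al., 2016; Bigoni et al., 2022). They also underlie transport maps built from low-rank approximations of $\sqrt{\pi_{X,Y}}$ (Cui and Dolgov, 2022; Cui et al., 2023). Much less is known about how many are needed. Rank bounds exist for Gaussian densities (Rohrbach et al., 2022) and for Sobolev kernels, where the rate deteriorates with the dimension (Griebel and Harbrecht, 2014).

We show that the number of features is controlled by the pointwise singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $J(X,Y)$. For a canonical posterior approximation $\pi^{(k)}_{X|Y}$ that uses $k$ features of each variable, and for every $r$,
$$\mathbb E\,D_H^2\big(\pi_{X|Y},\pi^{(k)}_{X|Y}\big)\le C\kappa^2\left(\mathbb E\sum_{i>r}\sigma_i^2+\frac{\log(er)}{\log(ek)}\,\mathbb E\|J\|_F^2\right).\tag{1}$$
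Here $D_H^2(p,q)=1-\int\sqrt{pq}$, the constant $C$ is absolute, and $\kappa$ depends only on the prior and on the laws of $Y$ given $X=x$. For a whitened Gaussian prior and Gaussian noise, $\kappa=1$ for every forward model. The first term in parentheses never exceeds the sum of the trailing eigenvalues of $H_X$, or of $H_Y$. It can vanish when both spectra are flat.

The bound follows from a functional inequality. For a standard normal $X$ and a vector-valued map $F$,
$$\sum_i\lambda_i\big(\operatorname{Cov}F(X)\big)\log(ei)\le C_0\,\mathbb E\sum_i\sigma_i\big(\nabla F(X)\big)^2\log(ei),\tag{2}$$
where eigenvalues are listed in decreasing order. Without the logarithms this is the Poincaré inequality. With them it says that a map with few active directions at each point, and bounded gradient energy, has most of its variance in one fixed subspace of bounded dimension. The logarithm is the fastest-growing weight for which this is true.

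To our knowledge, (1) and (2) are new. Han (2026) recently extended the Gaussian isoperimetric inequality from sets to maps with a prescribed law. That result also passes from pointwise derivatives to a global property of the law, but it concerns total variation and transport rather than spectra, and we do not use it. Our proof borrows three tools: subadditivity of matrix entropy (Chen and Tropp, 2014), uniform convexity of Schatten norms (Ball et al., 1994), and the martingale approach to Littlewood–Paley theory (Stein, 1970; Martínez et al., 2006).

Section 2 defines the features and states the main theorem, and Section 3 proves it. Section 4 treats Gaussian error models and shows that the rates are sharp. Section 5 compares the result with principal component analysis (PCA) and CCA. Supporting propositions are proved in Appendix A.

## 2 Reducing dimensions with nonlinear features

Let $X$ and $Y$ have a joint density on a product of open sets $\mathcal X\times\mathcal Y$. We assume throughout that the model is *regular*: the likelihood is positive and $C^2$, and $x\mapsto\sqrt{\pi_{Y|X}(\cdot|x)}$ is $C^1$ as a map into $L^2(\mathcal Y)$. The score $\zeta(x,y)=\nabla_X\log\pi_{Y|X}(y|x)$ then has mean zero given $X=x$. Its conditional covariance is the Fisher information $\mathcal I(x)$.

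Set $h=\pi_{X,Y}/(\pi_X\pi_Y)$. The function $\sqrt h$ has unit norm in $L^2(\pi_X\otimes\pi_Y)$, so it has a singular value decomposition
$$\sqrt{h(x,y)}=\sum_{j\ge1}\sqrt{\mu_j}\,u_j(x)v_j(y),\qquad \mu_1\ge\mu_2\ge\cdots,\qquad\sum_j\mu_j=1.$$
We call $u_j$ and $v_j$ the *canonical features* of the parameter and of the data. The tail
$$\delta_k=\sum_{j>k}\mu_j$$
is the least squared $L^2$ error with which $\sqrt{\pi_{X,Y}}$ can be approximated by a sum of $k$ products. We approximate the posterior by
$$\pi^{(k)}_{X|Y}(x|y)=\pi_X(x)\left[\Big(\sum_{j\le k}\sqrt{\mu_j}\,u_j(x)v_j(y)\Big)^2+1-\sum_{j\le k}\mu_jv_j(y)^2\right].\tag{3}$$
The update from prior to posterior is a fixed quadratic function of each feature vector. Some restriction of this kind is needed for a count of features to be meaningful, since an arbitrary measurable function can encode all of $x$ in one real number.

**Proposition 1.** *For almost every $y$, (3) is a probability density, and $\mathbb E\,D_H^2(\pi_{X|Y},\pi^{(k)}_{X|Y})\le\delta_k$.*

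*Proof.* See Appendix A. ∎

### 2.1 Pointwise gradient bound on the posterior approximation error

**Definition 1.** A distribution on an open set $\mathcal O$ is an *$L$-Lipschitz Gaussian image* if it is the law of $T(Z)$, where $Z$ is standard normal in some $\mathbb R^n$ and $T\colon\mathbb R^n\to\mathcal O$ is $L$-Lipschitz.

**Theorem 1.** *Suppose that $\pi_X$ is an $L_X$-Lipschitz Gaussian image and that every $\pi_{Y|X}(\cdot|x)$ is an $L_Y$-Lipschitz Gaussian image. Let $\kappa=L_XL_Y$, and let $\sigma_i$ be the singular values of $J(X,Y)$. There is an absolute constant $C$ such that, for every $k\ge1$,*
$$\sum_{j\ge1}\mu_{j+1}\log\big(e\min\{j,k\}\big)\le C\kappa^2\,\mathbb E\sum_i\sigma_i^2\log\big(e\min\{i,k\}\big).\tag{4}$$
*In particular,*
$$\mathbb E\,D_H^2\big(\pi_{X|Y},\pi^{(k)}_{X|Y}\big)\le\delta_k\le C\kappa^2\,\mathbb E\sum_i\sigma_i^2\min\left\{1,\frac{\log(ei)}{\log(ek)}\right\}.\tag{5}$$

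*Proof.* See Section 3. ∎

A density $e^{-V}$ on $\mathbb R^n$ with $\nabla^2V\succeq\rho I$ is a $\rho^{-1/2}$-Lipschitz Gaussian image (Caffarelli, 2000). Marginals and conditionals inherit strong log-concavity, so regular $\rho$-strongly log-concave joint laws are covered, with $\kappa=1/\rho$. Definition 1 also covers uniform laws on boxes and Lipschitz normalizing flows. The posterior is unrestricted and may be multimodal.

**Example 1 (Rotating directions).** Let $m=d\ge4$ and $X\sim\mathcal N(0,I_d)$. Given $X=x$, let $Y$ be centered Gaussian with precision $(1+a(x)/\sqrt d)I_d$, where $a(x)=\tanh((\|x\|^2-d)/\sqrt d)$. Then
$$J(x,y)=-y\nabla a(x)^T/\sqrt d$$
has rank at most one, $\mathbb E\|J\|_F^2\le8$, and $\kappa^2\le2$. By rotation invariance, $H_X$ and $H_Y$ are multiples of the identity. Their trailing sums do not fall appreciably until a fixed fraction of all coordinates is retained. Theorem 1 gives $\delta_k\le16C/\log(ek)$ for every $d$.

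**Example 2 (Fisher information of high rank).** Let $X\sim\mathcal N(0,I_d)$ and
$$\pi_{Y|X}(y|x)\propto\exp\Big(-\tfrac12\|y\|^2+\theta\sum_{i\le d} g(x_i)g(y_i)\Big).$$
Here $g$ is smooth, $\{g'\ne0\}$ is a bounded interval of Gaussian measure $d^{-1/2}$, and $\theta$ is small enough that $\kappa^2\le2$. The matrix $J$ is diagonal with entries $\theta g'(x_i)g'(y_i)$, so its expected rank is of order one. In contrast, $\mathcal I(X)$ has rank about $\sqrt d$. Averaging over the data alone already hides the structure that Theorem 1 uses.

A fourth moment converts the Hellinger bound into a KL bound.

**Proposition 2.** *Under the assumptions of Theorem 1, with $\beta=(\mathbb E\|J\|_F^4)^{1/2}<\infty$,*
$$\mathbb E\,D_{\rm KL}\big(\pi_{X|Y}\,\|\,\pi^{(k)}_{X|Y}\big)\le(14+18\kappa^2\beta)\sqrt{\delta_k}.$$

*Proof.* See Appendix A. ∎

### 2.2 Constructing the features and selecting their number

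The pairs $(\mu_j,u_j)$ are the eigenpairs, on $L^2(\pi_X)$, of the kernel
$$(x,x')\mapsto\int\sqrt{\pi_{Y|X}(y|x)\,\pi_{Y|X}(y|x')}\,\mathrm dy.$$
The parameter features are thus kernel principal components under the prior, and they do not depend on the observed data.

Splitting the sum in (5) at $i=r$ gives (1). Hence, for any $\eta\in(0,1]$,
$$k\ge(er)^{1/\eta}\quad\Longrightarrow\quad\delta_k\le C\kappa^2\Big(\mathbb E\sum_{i>r}\sigma_i^2+\eta\,\mathbb E\|J\|_F^2\Big).\tag{6}$$
At a fixed relative accuracy, the number of features is polynomial in the pointwise rank.

### 2.3 An entropy bound

The quantity $S=\sum_j\mu_j\log(1/\mu_j)$ is the entanglement entropy of $\sqrt{\pi_{X,Y}}$. It dominates the mutual information $I(X;Y)$ by the bound of Holevo (1973).

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$I(X;Y)\le S\le\log2+2C\kappa^2\,\mathbb E\sum_i\sigma_i^2\log(ei).$$

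*Proof.* Apply Gibbs' inequality with the probabilities $q_1=1/2$ and $q_{j+1}=1/(2j(j+1))$. This gives $S\le\log2+2\sum_j\mu_{j+1}\log(ej)$. Now let $k\to\infty$ in (4). ∎

The linear theory rests on bounding $I(X;Y)$ by a multiple of $\mathbb E\sum_i\sigma_i^2$. Corollary 1 shows that a logarithmic weight upgrades this to a bound on an entropy that controls rank.

## 3 A spectral Poincaré inequality and proof of Theorem 1

Fix an integer $k\ge1$ and set $w_i=\log(e\min\{i,k\})$. For a positive semidefinite matrix $A$ and a rectangular matrix $M$, define
$$\tau_\rho(A)=\sum_{i>\rho}\lambda_i(A),\qquad\Lambda(A)=\sum_iw_i\lambda_i(A),\qquad N(M)=\Lambda(MM^T)=\sum_iw_i\sigma_i(M)^2.$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. If $X\sim\mathcal N(0,I_d)$ and $F\colon\mathbb R^d\to\mathbb R^m$ is locally Lipschitz with $\mathbb E\|\nabla F\|_F^2<\infty$, then*
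$$\Lambda\big(\operatorname{Cov}F(X)\big)\le C_0\,\mathbb E\,N\big(\nabla F(X)\big).$$

Taking $k\ge m$ gives (2). The usual matrix inequality $\operatorname{Cov}F\preceq\mathbb E[\nabla F\nabla F^T]$ does not imply Theorem 2, because $\Lambda$ is concave and Jensen's inequality points the wrong way. Example 3 below shows that the theorem is false with $\mathbb E[\nabla F\nabla F^T]$ in place of the covariance.

We first record some elementary properties of $\Lambda$. It is monotone and homogeneous, and it dominates the trace. Summation by parts gives
$$\Lambda(A)=\operatorname{tr}A+\sum_{\rho\ge1}(w_{\rho+1}-w_\rho)\,\tau_\rho(A).\tag{7}$$
Also, $\tau_\rho(A)$ is the minimum of $\operatorname{tr}((I-\Pi)A)$ over orthogonal projectors $\Pi$ of rank at most $\rho$. For positive semidefinite $A,A'$ it follows that
$$\Lambda(A+A')\le\Lambda(A)+w_k\operatorname{tr}A'.\tag{8}$$
If $b_j$ are positive integers with $\sum_j1/b_j\le1$, then
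$$\Lambda\Big(\sum_jA_j\Big)\le\sum_j\big(\Lambda(A_j)+\log(b_j)\operatorname{tr}A_j\big).\tag{9}$$
To see this, project onto the span of the leading $\lfloor\rho/b_j\rfloor$ eigenvectors of each $A_j$. In (7), the eigenvalue $\lambda_i(A_j)$ then appears only for $\rho<ib_j$. Its total weight is $w_{ib_j}\le w_i+\log b_j$.

The proof of Theorem 2 rests on three propositions, in which $X\sim\mathcal N(0,I_d)$. The first bounds a global second moment by local ones. For an integer $n\ge1$, write
$$X=\sqrt{1-1/n}\,X'+\xi/\sqrt n,\qquad\mathbb E_n=\mathbb E[\,\cdot\,|X'],$$
where $X'$ and $\xi$ are independent standard normal vectors.

**Proposition 3.** *For every polynomial map $G\colon\mathbb R^d\to\mathbb R^m$ and every $n\ge1$,*
$$\Lambda\big(\mathbb E[GG^T]\big)\le7n\,\mathbb E\,\Lambda\big(\mathbb E_n[GG^T]\big)+4\,\mathbb E\|\nabla G\|_F^2.$$

Let $P_t$ be the Ornstein–Uhlenbeck semigroup, which multiplies Hermite polynomials of degree $l$ by $e^{-lt}$. Set $\Delta_j=P_{2^{-j}}-P_{2^{1-j}}$ for $j\ge0$. We write $\|\cdot\|_p$ for the Schatten $p$-norm, so that $\|\cdot\|_2=\|\cdot\|_F$. The next estimate is standard.

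**Proposition 4.** *For $p\in\{4/3,2\}$ and every square-integrable matrix field $M$,*
$$\sum_{j\ge0}\mathbb E\|\Delta_jM\|_p^2\le3\,\mathbb E\|M\|_p^2.$$

The third proposition is a real interpolation estimate. It says that an operator that is small in the Frobenius norm, and bounded in $\|\cdot\|_{4/3}$, is small for $N$.

**Proposition 5.** *Let $T$ be a linear map from square-integrable matrix fields to matrix-valued functions on a measure space. Suppose that, for some $a>0$, some integer $b\ge0$ and all $M$,*
$$\int\|TM\|_2^2\le a\,\mathbb E\|M\|_2^2,\qquad\int\|TM\|_{4/3}^2\le2^ba\,\mathbb E\|M\|_{4/3}^2.$$
*Then $\int N(TM)\le(18+2b)\,a\,\mathbb E\,N(M)$.*

Propositions 3–5 are proved in Appendix A. To combine them, we split $F$ into frequency bands and localize each band at a scale on which it is nearly linear. We then apply the desired inequality to the nonlinear remainders and absorb their contribution.

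**Proof of Theorem 2.** Polynomials are dense in the Gaussian Sobolev space $W^{1,2}$, and both sides are continuous on that space. So it suffices to treat polynomial maps. For fixed $d,m,k$, let $K$ be the best constant in the inequality over such maps. The Poincaré inequality gives $K\le w_k<\infty$. We bound $K$ by an absolute constant.

*Step 1: local linearization.* Let $G$ be a polynomial map. Put $\bar G=\mathbb E_nG$, $\bar M=\mathbb E_n\nabla G$ and $R=G-\bar M\xi/\sqrt n$. Gaussian integration by parts shows that $R$ is uncorrelated with $\xi$ given $X'$. Therefore
$$\mathbb E_n[GG^T]=\bar G\bar G^T+\tfrac1n\bar M\bar M^T+\operatorname{Cov}(R\,|X').$$
Given $X'$, the map $R$ is a polynomial in $\xi$ with Jacobian $(\nabla G-\bar M)/\sqrt n$. By the definition of $K$,
$$\Lambda\big(\operatorname{Cov}(R\,|X')\big)\le\tfrac Kn\,\mathbb E_nN(\nabla G-\bar M).$$
Apply (9) with $b_1=b_2=b_3=3$, and then Proposition 3. Since $7(1+\log3)<15$,
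$$\Lambda\big(\mathbb E[GG^T]\big)\le15\Big(n\,\mathbb E\|G\|^2+\mathbb EN(\mathbb E_n\nabla G)+K\,\mathbb EN(\nabla G-\mathbb E_n\nabla G)\Big)+4\,\mathbb E\|\nabla G\|_F^2.\tag{10}$$

*Step 2: frequency bands.* Write $F-\mathbb EF=\sum_{l\ge0}F_l$, where $F_l$ is the Hermite component of degree $l+1$. Let $M=\nabla F$. Then $\nabla F_l$ has Hermite degree $l$, and
$$\mathbb E\|M\|_F^2=\sum_l(l+1)\,\mathbb E\|F_l\|^2.$$
With $\varphi(z)=e^{-z}-e^{-2z}$, define the centered maps
$$G_j=\sum_l\varphi(2^{-j}l)F_l,\qquad\text{so that}\qquad\nabla G_j=\Delta_jM.$$
For every $l\ge1$ there is a $j\ge0$ with $2^{-j}l\in(1/2,1]$, and $\varphi\ge1/5$ on that interval. Hermite components of different degrees are uncorrelated, so
$$\operatorname{Cov}F\preceq(\mathbb EM)(\mathbb EM)^T+25\sum_{j\ge0}\operatorname{Cov}G_j.$$
Set $q=2^{18}$ and $n_j=q2^j$. Applying (9) with the integers $2,4,8,\dots$ and using $j+2\le n_j$ gives
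$$\Lambda(\operatorname{Cov}F)\le2N(\mathbb EM)+25\sum_{j\ge0}\Big(\Lambda(\operatorname{Cov}G_j)+n_j\,\mathbb E\|G_j\|^2\Big).\tag{11}$$
Since $\varphi(z)\le\min\{z,1/z\}$, the points $z_j=2^{-j}l$ with $l\ge1$ satisfy
$$\sum_j\varphi(z_j)^2/z_j\le4,\qquad\sum_j\varphi(z_j)^2z_j\le4.\tag{12}$$
The first of these bounds yields
$$\sum_jn_j\,\mathbb E\|G_j\|^2\le4q\,\mathbb E\|M\|_F^2.\tag{13}$$

*Step 3: three linear operators.* For an arbitrary square-integrable matrix field $M$, define
$$T_0M=\mathbb EM,\qquad T_1M=(\mathbb E_{n_j}\Delta_jM)_{j\ge0},\qquad T_2M=(\Delta_jM-\mathbb E_{n_j}\Delta_jM)_{j\ge0}.$$
For $T_1$ and $T_2$, the symbol $\int$ stands for $\sum_j\mathbb E$. By Jensen's inequality and Proposition 4, the squared operator norms are at most $1$, $3$ and $12$, respectively, for both $p=2$ and $p=4/3$.

For $p=2$, the operator $T_2$ is much smaller. If $M_l$ has Hermite degree $l$, then
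$$\mathbb E\|M_l-\mathbb E_nM_l\|_F^2=\big(1-(1-1/n)^l\big)\,\mathbb E\|M_l\|_F^2\le\tfrac ln\,\mathbb E\|M_l\|_F^2.$$
These differences are orthogonal for different $l$. By the second bound in (12), the squared norm of $T_2$ is therefore at most $4/q$.

Apply Proposition 5 with $(a,b)=(1,0)$, $(3,0)$ and $(4/q,20)$. We obtain
$$N(T_0M)\le18\,\mathbb EN(M),\qquad\int N(T_1M)\le54\,\mathbb EN(M),\qquad\int N(T_2M)\le\frac{232}q\,\mathbb EN(M).\tag{14}$$

*Step 4: absorption.* Insert (10), with $G=G_j$ and $n=n_j$, into (11). Then use (13), (14), Proposition 4 and $\|M\|_F^2\le N(M)$. This gives
$$\Lambda(\operatorname{Cov}F)\le\Big(36+25(64q+810+12)+\frac{87000}q\,K\Big)\,\mathbb EN(\nabla F).$$
The coefficient of $K$ is less than $1/2$. Since $F$ was arbitrary and $K$ is finite, we conclude that $K\le2(1600q+20586)<10^9$. ∎

**Proof of Theorem 1.** We may assume that $\mathbb E\|J\|_F^2<\infty$.

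We first extend Theorem 2. Let $W=T(Z)$ be an $L$-Lipschitz Gaussian image and let $F$ be $C^1$. Almost everywhere, $\sigma_i(\nabla(F\circ T))\le L\,\sigma_i((\nabla F)\circ T)$. Hence
$$\Lambda\big(\operatorname{Cov}F(W)\big)\le C_0L^2\,\mathbb EN\big(\nabla F(W)\big).\tag{15}$$
The same inequality holds for bounded $C^1$ maps into a separable Hilbert space. Indeed, projecting onto the first $n$ eigenvectors of the covariance does not increase any singular value of $\nabla F$, and we can let $n\to\infty$.

We use (15) twice. First fix $x$, and take $W\sim\pi_{Y|X}(\cdot|x)$ and $F=\zeta(x,\cdot)$. This map has covariance $\mathcal I(x)$ and Jacobian $J(x,\cdot)^T$, so
$$\Lambda(\mathcal I(x))\le C_0L_Y^2\,\mathbb E[N(J)\,|\,X=x].$$

Next take $W=X$ and $F(x)=\sqrt{\pi_{Y|X}(\cdot|x)}\in L^2(\mathcal Y)$. Now $(\nabla F)^*\nabla F=\mathcal I/4$, so
$$\Lambda\big(\operatorname{Cov}F(X)\big)\le\tfrac14C_0L_X^2\,\mathbb E\Lambda(\mathcal I(X))\le\tfrac14C_0^2\kappa^2\,\mathbb EN(J).$$

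The operator $\mathbb E[F\otimes F]$ has kernel $\int\sqrt{\pi_{X,Y}(x,y)\pi_{X,Y}(x,y')}\,\mathrm dx$, so its eigenvalues are the $\mu_j$. It differs from $\operatorname{Cov}F(X)$ by an operator of rank one. By interlacing, $\mu_{j+1}\le\lambda_j(\operatorname{Cov}F(X))$. This proves (4) with $C=C_0^2/4$. Keeping only the terms $j\ge k$ and applying Proposition 1 gives (5). ∎

## 4 Gaussian error models

Suppose that, after whitening the data, $Y=G(X)+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_m)$ independent of $X$. Then $J=\nabla G(x)$ and $L_Y=1$.

### 4.1 Linear data features

In this setting the data features can be taken linear, and the KL error obeys the same bound as the squared Hellinger error.

**Theorem 3.** *Let $\pi_X$ be an $L_X$-Lipschitz Gaussian image, and let $G$ be $C^1$ with $\mathbb E\|\nabla G\|_F^2<\infty$. Let $V_k$ contain $k\le m$ leading eigenvectors of $\operatorname{Cov}(Y)$, and set*
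$$\widetilde\pi_{X|Y}(x|y)\propto\pi_X(x)\exp\big(-\tfrac12\|V_k^Ty-V_k^TG(x)\|^2\big).$$
*Then*
$$\mathbb E\,D_{\rm KL}(\pi_{X|Y}\,\|\,\widetilde\pi_{X|Y})\le\frac{C_0L_X^2}2\,\mathbb E\sum_i\sigma_i(\nabla G(X))^2\min\left\{1,\frac{\log(ei)}{\log(ek)}\right\}.$$

*Proof.* Complete $V_k$ to an orthogonal matrix $[V_k,V_\perp]$. The approximation is the posterior given $V_k^TY$, so its expected error is $I(X;V_\perp^TY\,|\,V_k^TY)$.

Given $X$ and $V_k^TY$, the vector $V_\perp^TY$ has law $\mathcal N(V_\perp^TG(X),I)$. The conditional mutual information is at most the expected KL divergence between this law and any fixed reference law. Choosing $\mathcal N(V_\perp^T\mathbb EG,I)$ bounds it by
$$\tfrac12\,\mathbb E\|V_\perp^T(G-\mathbb EG)\|^2=\tfrac12\,\tau_k(\operatorname{Cov}G),$$
where we used $\operatorname{Cov}(Y)=I+\operatorname{Cov}G$. Finally, $w_k\tau_k\le\Lambda$, and (15) applies. ∎

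A forward model with low pointwise rank is therefore close to an exponential family of bounded order. Its sufficient statistic $V_k^Ty$ is linear, and its natural parameter $V_k^TG(x)$ is nonlinear.

### 4.2 Gap in the weak-signal setting

Let $X$ be standard normal, and let $G$ be centered and of polynomial growth. Replace $G$ by $\theta G$ and let $\theta\to0$. Writing $\gamma$ for the standard normal density,
$$\sqrt{\pi_{X,Y}(x,y)}=\sqrt{\gamma(x)\gamma(y)}\,\big(1+\tfrac\theta2G(x)^Ty\big)+o(\theta)\quad\text{in }L^2.$$
Singular values are $1$-Lipschitz from the Hilbert–Schmidt norm to $\ell^2$. Hence
$$\delta_k=\tfrac14\theta^2\sum_{j\ge k}\lambda_j(\operatorname{Cov}G)+o(\theta^2).\tag{16}$$
Lower bounds for Theorem 2 thus transfer to Theorem 1.

**Example 3 (The logarithm is necessary).** Let $d=m$ be large, and let $G_i(x)=\max\{x_i-t,0\}$ with $\mathbb P(X_i>t)=1/m$. We write $c$ for positive absolute constants.

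Gaussian tail estimates give $t^2\le2\log m$ and $\mathbb P(X_i>t+1/t)\ge c/m$. It follows that
$$\operatorname{Cov}G\succeq\frac{c}{m\log m}\,I_m.$$
The Jacobian is diagonal with entries in $\{0,1\}$, and its rank is at least $i$ with probability at most $1/i!$.

Suppose (2) held with nondecreasing weights $a_i\ge0$ in place of $\log(ei)$, where $\sum_ia_i/i!<\infty$. Its right-hand side would be bounded uniformly in $m$. Its left-hand side would be at least $c\,a_{\lfloor m/2\rfloor}/\log m$. Hence $a_i=O(\log i)$.

Likewise, $\tau_k(\operatorname{Cov}G)\ge c/\log k$ for $k=\lfloor m/2\rfloor$. After centering and slightly smoothing $G$, (16) shows that the rate $1/\log k$ in (5) cannot be improved. Finally, $\mathbb E[\nabla G\nabla G^T]=I_m/m$, so (2) fails for this averaged matrix.

**Example 4 (The exponent is necessary).** For integers $2\le n\le b$, split $x\in\mathbb R^{nb}$ into $n$ blocks of size $b$ and set
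$$G(x)=b^{-n/2}\,x^{(1)}\otimes\cdots\otimes x^{(n)}.$$
Then $\operatorname{Cov}G=b^{-n}I$, $\mathbb E\|\nabla G\|_F^2=n$, and the Jacobian has rank at most $r=b^2$. By (16), for small $\theta$ and every $k\le r^{n/2}/2$,
$$\delta_k\ge\frac1{9n}\,\mathbb E\|J\|_F^2.$$
For small $\eta$ and large $r$, relative accuracy $\eta$ can therefore require $r^{c/\eta}$ features. This matches (6) up to the constant in the exponent.

## 5 Comparisons to PCA and nonlinear CCA

**PCA.** Theorem 3 is a guarantee for PCA of the whitened data, although PCA uses no gradients. It has a converse after smoothing. For a standard normal prior, Hermite expansion gives
$$\mathbb E\sum_{i>r}\sigma_i(\nabla P_tG)^2\le\frac{\tau_r(\operatorname{Cov}G)}{2t},\qquad\mathbb E\|G-P_tG\|^2\le t\,\mathbb E\|\nabla G\|_F^2.$$
For the first inequality, project away the leading $r$ principal directions and use $le^{-2tl}\le1/(2t)$. For the second, use $(1-e^{-tl})^2\le tl$.

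Now consider any family of forward models, of any dimensions, with $\mathbb E\|\nabla G\|_F^2$ bounded. These inequalities and Theorem 2 show that the following statements are equivalent:

1. The PCA tails $\tau_k(\operatorname{Cov}G)$ tend to zero as $k\to\infty$, uniformly over the family.
2. For each $t>0$, the pointwise tails $\mathbb E\sum_{i>r}\sigma_i(\nabla P_tG)^2$ tend to zero as $r\to\infty$, uniformly over the family.

**Nonlinear CCA.** Nonparametric CCA (Michaeli et al., 2016) computes the singular values $\rho_j$ of the kernel $h-1$, whereas we decompose $\sqrt h$. The square root has the advantage of always being square integrable.

If $h\le h_{\max}$, our proof also applies to nonparametric CCA. In the second use of (15), take $F(x)=h(x,\cdot)\in L^2(\pi_Y)$. Its covariance has eigenvalues $\rho_j^2$, and $(\nabla F)^*\nabla F\preceq h_{\max}\mathcal I$. Hence
$$\sum_j\rho_j^2\log\big(e\min\{j,k\}\big)\le4Ch_{\max}\kappa^2\,\mathbb E\sum_i\sigma_i^2\log\big(e\min\{i,k\}\big).$$
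For linear–Gaussian models, the singular values of the whitened mixed derivative determine the linear canonical correlations (Baptista, Marzouk and Zahm, 2022). This inequality is a nonlinear counterpart of that relation.

## 6 Discussion

The pointwise singular values of the mixed derivative bound the number of nonlinear features through which parameter and data interact. The bound holds however quickly the singular directions rotate, and it does not depend on $d$ or $m$. It complements the linear theory, which can give much faster convergence when $H_X$ and $H_Y$ have rapidly decaying spectra. Three questions remain open.

**Constants.** Our proof gives $C_0<10^9$, and we have not tried to optimize it. The theorems identify how the number of features scales, but they are not yet usable as numerical certificates.

**Sharper rates.** Proposition 2 loses a square root for general likelihoods. We do not know whether another explicit family of approximations achieves the rate of Theorem 3 in KL divergence. We also do not know whether the factor $\log(er)$ in (1) is needed when $k$ is exponentially large in $r$.

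**Other assumptions.** Our argument uses Gaussian structure through Definition 1. It would be interesting to decide whether Theorem 1 also holds under the subspace logarithmic Sobolev inequality alone.

## Appendix A: Proofs of the propositions

**Proof of Proposition 1.** Put
$$f=\sqrt h,\qquad f_k=\sum_{j\le k}\sqrt{\mu_j}\,u_jv_j,\qquad z(y)=\sum_{j\le k}\mu_jv_j(y)^2.$$
For almost every $y$, the function $f_k(\cdot,y)$ is the orthogonal projection of the unit vector $f(\cdot,y)\in L^2(\pi_X)$ onto the span of $u_1,\dots,u_k$. Therefore
$$\int f_k^2\,\mathrm d\pi_X=\int ff_k\,\mathrm d\pi_X=z\le1,\qquad\int(f-f_k)^2\,\mathrm d\pi_X=1-z.$$
So $g=f_k^2+1-z$ is a probability density with respect to $\pi_X$, and $\int\sqrt{hg}\,\mathrm d\pi_X\ge z$. The claim follows from $\mathbb E[1-z(Y)]=\delta_k$. ∎

**Proof of Proposition 2.** Keep the notation above. Write $\delta=\delta_k$ and $\omega^2=\mathbb E(\log_+h(X,Y))^2$. The expected KL divergence is the integral of $h\log(h/g)-h+g$ against $\pi_X\otimes\pi_Y$.

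From $\log t\le2(\sqrt t-1)$ we get $t\log t-t+1\le(2\sqrt t+1)(\sqrt t-1)^2$. On the set $\{h\le4g\}$ the integrand is thus at most $5(\sqrt h-\sqrt g)^2$. By Proposition 1, this set contributes at most $10\delta$.

On the complement $A$ we have $f>2|f_k|$, so $h\le4(f-f_k)^2$ and $\mathbb P(A\,|\,Y)\le4(1-z)$. The integrand there is at most $h\log_+h+h\log(1/(1-z))$. By the Cauchy–Schwarz and Jensen inequalities, $A$ contributes at most $2\omega\sqrt\delta+4\delta\log(1/\delta)$.

Since $10\delta+4\delta\log(1/\delta)\le10\sqrt\delta$ on $[0,1]$, the expected KL divergence is at most $(10+2\omega)\sqrt\delta$. It remains to show that $\omega\le2+9\kappa^2\beta$.

Let $\ell=1+\min\{\log_+h,n\}$. The prior inherits from Gross (1975) the inequality
$$\operatorname{Ent}(H)\le\frac{L_X^2}2\int\frac{\|\nabla H\|^2}H\,\mathrm d\pi_X,\qquad\operatorname{Ent}(H)=\int H\log\frac{H}{\int H\,\mathrm d\pi_X}\,\mathrm d\pi_X.$$
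Apply it to $H=h\ell$ with $y$ fixed. On the right, $\|\nabla H\|^2/H\le4h\ell\|\zeta\|^2$. On the left, Jensen's inequality under the posterior gives
$$\operatorname{Ent}(h\ell)\ge\int h\ell\log h\,\mathrm d\pi_X\ge\int h\ell(\ell-1)\,\mathrm d\pi_X-1.$$
Averaging over $y$ yields $\mathbb E\ell^2\le\mathbb E\ell+1+2L_X^2\,\mathbb E[\ell\|\zeta\|^2]$. Use Cauchy–Schwarz, divide by $(\mathbb E\ell^2)^{1/2}\ge1$, and let $n\to\infty$. This gives
$$\omega\le2+2L_X^2\,(\mathbb E\|\zeta\|^4)^{1/2}.$$

The inequality of Pisier (1986) states that $\mathbb E\Phi(F(Z)-\mathbb EF)\le\mathbb E\Phi(\frac\pi2\nabla F(Z)Z')$ for convex $\Phi$ and independent standard normal $Z,Z'$. Apply it, given $X$, to the score composed with the map in Definition 1, with $\Phi=\|\cdot\|^4$. We get $\mathbb E\|\zeta\|^4\le3(\pi/2)^4L_Y^4\beta^2$, and hence $\omega\le2+9\kappa^2\beta$. ∎

**Proof of Proposition 3.** By homogeneity, assume $\mathbb E\|G\|^2=1$. Write $\mathcal E=\mathbb E\|\nabla G\|_F^2$.

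*Truncation.* Let $\widehat G$ be the projection of $G$ onto the ball of radius $\sqrt k$. Then $GG^T-\widehat G\widehat G^T$ is positive semidefinite with trace $(\|G\|^2-k)_+$. Gross's inequality $\operatorname{Ent}(f^2)\le2\,\mathbb E\|\nabla f\|^2$, applied to $f=\|G\|$, gives
$$w_k\,\mathbb E(\|G\|^2-k)_+\le1+\mathbb E\big[\|G\|^2\log_+\|G\|^2\big]\le2+2\mathcal E.$$
By (8),
$$\Lambda(\mathbb E[GG^T])\le\Lambda(\mathbb E[\widehat G\widehat G^T])+2+2\mathcal E.\tag{17}$$

*Matrix entropy.* For a random positive definite matrix $Z$, let
$$\operatorname{Ent}(Z)=\mathbb E\operatorname{tr}(Z\log Z)-\operatorname{tr}(\mathbb EZ\log\mathbb EZ).$$
Chen and Tropp (2014) prove that if $Z$ is a bounded function of independent variables $\xi_1,\dots,\xi_n$, then $\operatorname{Ent}(Z)\le\sum_i\mathbb E\operatorname{Ent}_i(Z)$. Here $\operatorname{Ent}_i$ integrates over $\xi_i$ only.

Take $X=(\xi_1+\cdots+\xi_n)/\sqrt n$ and $Z=\widehat G\widehat G^T+I/k$. By symmetry,
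$$\operatorname{Ent}(Z)\le n\,\mathbb E\operatorname{Ent}(Z\,|X').\tag{18}$$
Define
$$\psi(t)=\int_0^t\log(1+ku)\,\mathrm du,\qquad D(A)=\psi(\operatorname{tr}A)-\operatorname{tr}\psi(A).$$
The function $\psi(t)$ differs from $(t+1/k)\log(t+1/k)$ by an affine function. Since $\widehat G\widehat G^T$ has rank at most one,
$$\operatorname{Ent}(Z)=\operatorname{Ent}\big(\|\widehat G\|^2+1/k\big)+D\big(\mathbb E[\widehat G\widehat G^T]\big).$$
The same identity holds conditionally on $X'$.

The scalar entropy is nonnegative. Its conditional version is at most $\frac2n\mathbb E_n\|\nabla G\|_F^2$, by Gross's inequality in $\xi$, because $(\|\widehat G\|^2+1/k)^{1/2}$ is a $1$-Lipschitz function of $G$. So (18) gives
$$D\big(\mathbb E[\widehat G\widehat G^T]\big)\le n\,\mathbb E\,D\big(\mathbb E_n[\widehat G\widehat G^T]\big)+2\mathcal E.\tag{19}$$

*Comparing $D$ with $\Lambda$.* Let $A$ have eigenvalues $\lambda_i$ and trace $a$. Then
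$$D(A)=\sum_i\lambda_i\int_0^1\log\frac{1+kau}{1+k\lambda_iu}\,\mathrm du.$$
The ratio in the integrand lies between $uQ_i$ and $Q_i$, where $Q_i=(1+ka)/(1+k\lambda_i)$.

If $a\le1$, then $\lambda_i\le1/i$, so $Q_i\ge a(1+k)/(1+k/i)\ge\frac a2\min\{i,k\}$. Hence
$$D(A)\ge\Lambda(A)-2a-a\log(2/a)\ge\Lambda(A)-3.\tag{20}$$

If $a\le k$, then for $i\ge k$ we use $\log Q_i\le\log2+2\log k$. For $i<k$ we use
$$\lambda_i\log Q_i\le\lambda_i\log(a/\lambda_i)\le2\lambda_i\log i+\frac a{ei^2}.$$
Since $\log2+\pi^2/(6e)<2$, summing gives
$$D(A)\le2\Lambda(A).\tag{21}$$

Apply (20) to the left side of (19) and (21) to the right side. With (17) and the monotonicity of $\Lambda$, we obtain
$$\Lambda(\mathbb E[GG^T])\le2n\,\mathbb E\Lambda(\mathbb E_n[GG^T])+4\mathcal E+5.$$
The claim follows because $\mathbb E\Lambda(\mathbb E_n[GG^T])\ge\mathbb E\|G\|^2=1$. ∎

**Proof of Proposition 4.** For $1\le p\le2$, Ball et al. (1994) prove that
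$$\tfrac12\big(\|A+B\|_p^2+\|A-B\|_p^2\big)\ge\|A\|_p^2+(p-1)\|B\|_p^2.$$
Thus $t\mapsto\|A+tB\|_p^2-(p-1)t^2\|B\|_p^2$ is convex. For a subgradient $A^\sharp$ of $\|\cdot\|_p^2$ at $A$, it follows that
$$\|A+B\|_p^2\ge\|A\|_p^2+\langle A^\sharp,B\rangle+(p-1)\|B\|_p^2.$$
Taking $A=\mathbb EZ$ and $B=Z-\mathbb EZ$ for a random matrix $Z$ gives
$$(p-1)\,\mathbb E\|Z-\mathbb EZ\|_p^2\le\mathbb E\|Z\|_p^2-\|\mathbb EZ\|_p^2.\tag{22}$$

Let $(X_t)$ be the stationary Ornstein–Uhlenbeck process. By reversibility,
$$Z_t=P_tM(X_t)=\mathbb E[M(X_0)\,|\,X_u,\ u\ge t]$$
is a reverse martingale. Apply (22) conditionally and telescope to get
$$\sum_{j\ge0}\mathbb E\|Z_{2^{-j-1}}-Z_{2^{-j}}\|_p^2\le\frac1{p-1}\,\mathbb E\|M\|_p^2\le3\,\mathbb E\|M\|_p^2.$$
Finally, $\Delta_jM(X_0)=\mathbb E[Z_{2^{-j-1}}-Z_{2^{-j}}\,|\,X_0]$, and Jensen's inequality concludes the proof. ∎

**Proof of Proposition 5.** Write $\tau_\rho[A]=\sum_{i>\rho}\sigma_i(A)^2$. This is the squared Frobenius distance from $A$ to the matrices of rank at most $\rho$. Since $\sigma_\rho(A)\le\rho^{-3/4}\|A\|_{4/3}$,
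$$\tau_\rho[A]\le\rho^{-1/2}\|A\|_{4/3}^2.\tag{23}$$
There are $\lceil\log_4\min\{i,k\}\rceil$ integers $l\ge0$ with $4^l<\min\{i,k\}$. Therefore
$$\sum_{l:\,4^l<k}\tau_{4^l}[A]\le N(A)\le\|A\|_2^2+\log4\sum_{l:\,4^l<k}\tau_{4^l}[A].\tag{24}$$

We bound each tail of $TM$. For $l<b$, we use $\int\tau_{4^l}[TM]\le a\,\mathbb E\|M\|_2^2$.

For $l\ge b$, put $\rho=4^{l-b}$ and let $M'$ be a measurable, pointwise best rank-$\rho$ approximation of $M$. With $s_i=\sigma_i(M)$, Hölder's inequality gives
$$\|M'\|_{4/3}^2\le\Big(\sum_{i\le\rho}s_i^2i^{1/4}\Big)\Big(\sum_{i\le\rho}i^{-1/2}\Big)^{1/2}\le\sqrt{2\rho}\,\sum_{i\le\rho}s_i^2(i/\rho)^{1/4}.$$
By (23),
$$\tau_{4^l}[TM]\le2\|T(M-M')\|_2^2+2^{1-l}\|TM'\|_{4/3}^2.$$
The two assumptions on $T$ now yield
$$\int\tau_{4^l}[TM]\le2a\,\mathbb E\Big[\tau_\rho[M]+\sqrt2\sum_{i\le\rho}s_i^2(i/\rho)^{1/4}\Big].$$

Sum over $l\ge b$ with $4^l<k$. By (24), the first terms in brackets add up to at most $N(M)$. The second terms form geometric series and add up to at most $5\|M\|_2^2$. Applying (24) to $TM$, we conclude that
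$$\int N(TM)\le a\big(1+(b+12)\log4\big)\,\mathbb EN(M)\le(18+2b)\,a\,\mathbb EN(M).\qquad∎$$
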